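# Ramp Loss Linear Programming SVM Can Need Linearly Many Support Vectors Where Ramp-SVM Needs Two

Claude

*Autonomous unpublished manuscript*

## Abstract

Ramp-LPSVM combines the ramp loss with an $\ell_1$-penalty, and in experiments it is sparser than ramp-SVM, which penalizes the kernel norm. We show that this advantage cannot be turned into a general guarantee. We use the Gaussian kernel and count distinct support vectors. For a fixed noise-free distribution on four circles and four points in $\mathbb R^4$, with probability tending to one and for all small regularization parameters $\mu$, ramp-SVM has two support vectors, while every global minimizer of ramp-LPSVM uses at least a fifth of the $m$ training points. For two equally likely classes that are uniform on concentric circles in the plane, we find the exact asymptotics of the global minimizers. Ramp-LPSVM has $(1+o(1))m/\ln m$ support vectors in probability when $\mu\to0$, and ramp-SVM has twice as many when $\mu\ln m\to0$. On constructed training sets of growing dimension and for small $\mu$, the gap between two and $m/5$ persists for all solutions within any prescribed factor of the optimal value.

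**Keywords:** support vector machine, ramp loss, $\ell_1$-regularization, sparsity, positive quadrature

## 1. Introduction

A kernel classifier is stored as a list of centres and coefficients, and the length of this list determines the cost of each prediction. Let $\{x_i,y_i\}_{i=1}^m$ be training data with $y_i\in\{-1,1\}$. We use the Gaussian kernel $\mathcal K(x,x')=\exp(-\|x-x'\|^2)$, since other widths follow by rescaling. For $\alpha\succeq0$, write
$$f_\alpha=\sum_{i=1}^m\alpha_iy_i\mathcal K(\cdot,x_i),\qquad \Omega(\alpha)=\sum_{i=1}^m\alpha_i .$$
With $L_{\rm ramp}(u)=\min\{\max\{u,0\},1\}$, the ramp loss linear programming support vector machine (ramp-LPSVM) of Huang, Shi and Suykens (2014) is
$$\min_{\alpha\succeq0,\ b\in\mathbb R}\ \mu\,\Omega(\alpha)+\frac1m\sum_{i=1}^mL_{\rm ramp}\big(1-y_i(f_\alpha(x_i)+b)\big).\tag{1}$$
Its counterpart on the reproducing kernel Hilbert space $\mathcal H_{\mathcal K}$ is ramp-SVM,
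$$\min_{f\in\mathcal H_{\mathcal K},\ b\in\mathbb R}\ \frac\mu2\|f\|_{\mathcal K}^2+\frac1m\sum_{i=1}^mL_{\rm ramp}\big(1-y_i(f(x_i)+b)\big).\tag{2}$$
With the hinge loss, these problems become LPSVM and C-SVM. The *support vectors* of $f_\alpha$ are the distinct points $x_i$ with $\alpha_i>0$, so a repeated point counts once.

Steinwart (2003) proved that the number of support vectors of C-SVM grows linearly when the Bayes risk is positive. Misclassified points are one cause, and Collobert et al. (2006) used the ramp loss to remove them from the expansion. Wang et al. (2020) described the support vectors of ramp-SVM through optimality conditions. Huang et al. (2014) added the $\ell_1$-penalty, proved a learning rate for the global minimizer of (1), and found it sparser than ramp-SVM in all their experiments. They did not bound the number of support vectors.

Results on related problems make such a bound plausible. Shi et al. (2019) bounded the number of non-zero coefficients in kernel regression with an $\ell_q$-penalty, $q<1$. Polyanskiy and Wu (2020) showed that the maximum likelihood Gaussian mixture on the line has $O(\log m)$ components for subgaussian data. In the other direction, support vectors of the standard SVM can proliferate when the dimension exceeds the sample size (Hsu et al., 2021). That mechanism and Steinwart's are both absent for noise-free data in a fixed dimension.

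We show that even in this setting ramp-LPSVM admits no general $o(m)$ bound, and no bound in terms of the sparsity of ramp-SVM. Table 1 summarizes the results.

| data | solutions of (1) covered | range of $\mu$ | ramp-SVM | ramp-LPSVM |
|---|---|---|---|---|
| two concentric circles (Theorem 6) | global minimizers | $o(1/\ln m)$ | $\sim2m/\ln m$ | $\sim m/\ln m$ |
| a fixed distribution in $\mathbb R^4$ (Theorem 7) | global minimizers | below a constant | $2$ | $\ge m/5$ |
| a training set in dimension $(m+2)/4$ (Theorem 8) | within a given factor of the optimum | small, depending on the set | $2$ | $\ge m/5$ |

Table 1: Numbers of support vectors. The first two rows hold with probability tending to one.

Both distributions are separable with a margin in $\mathcal H_{\mathcal K}$. They therefore satisfy Assumption 1 of Huang et al. (2014) with the best exponent $\beta=1$, and the choice $\mu=m^{-1/3}$ prescribed there lies in the stated ranges. Neither distribution has a Lebesgue density.

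The first two lower bounds share one mechanism. On a circle, the Fourier coefficients of the Gaussian kernel decay factorially. An exact minimizer must then cancel almost as many frequencies as the sample allows, and on random points each cancelled frequency costs two support vectors. Positive weights on $n$ points can cancel about $n/\ln n$ frequencies. Weights of both signs can cancel linearly many.

Section 2 collects the tools. Section 3 treats concentric circles, Section 4 gives the examples with linear growth, and Section 5 concludes. Two lemmas on random points are proved in the Appendix.

## 2. Theoretical Properties

We first remove the non-convexity of the ramp loss and then study functions on a circle. Except in Theorem 8, the data are drawn independently from a fixed distribution. "With high probability" means with probability tending to one as $m\to\infty$. All such events, and all $o(\cdot)$ terms, are uniform in $\mu$ and in the choice of minimizer.

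We write $u_\pm=\max\{\pm u,0\}$, and we let
$$R=\frac1m\sum_i\big(1-y_i(f(x_i)+b)\big)_+$$
be the empirical hinge loss. The *penalty* is $\Omega(\alpha)$ in (1) and $\frac12\|f\|_{\mathcal K}^2$ in (2).

**Proposition 1** *Suppose that the two classes have disjoint compact supports, and let $M>0$. There is $\mu_0>0$ such that the following holds with high probability. If (1) or (2) has a feasible point with zero loss and penalty at most $M$, then for all $\mu\le\mu_0$ it has the same global minimizers as its hinge version.*

**Proof** Consider any point with ramp objective at most $\mu M$. Since $\|f_\alpha\|_{\mathcal K}\le\Omega(\alpha)$ and $\|\mathcal K(\cdot,x)-\mathcal K(\cdot,x')\|_{\mathcal K}\le\sqrt2\|x-x'\|$, its Lipschitz constant is bounded in terms of $M$.

Suppose that some training point has a negative margin. Then all training points within a fixed small distance have the same label and ramp loss at least $1/2$. By compactness and the law of large numbers, with high probability every such ball contains a fixed positive fraction of the sample. For small $\mu_0$, the loss then exceeds $\mu M$, a contradiction.

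The two objectives therefore agree on this non-empty sublevel set. Outside it, both exceed $\mu M$. ■

We recall the Karush-Kuhn-Tucker (KKT) conditions for C-SVM. The optimal function is unique and equals $f_\alpha$, where $\sum_i\alpha_iy_i=0$ and $0\le\alpha_i\le1/(\mu m)$. A margin above one forces $\alpha_i=0$, and a margin below one forces $\alpha_i=1/(\mu m)$. These conditions are also sufficient. Summing $\alpha_i(1-y_i(f_\alpha(x_i)+b))$ gives
$$\Omega(\alpha)=\|f_\alpha\|_{\mathcal K}^2+R/\mu.\tag{3}$$

Identify $\mathbb R^2$ with $\mathbb C$. For a smooth $2\pi$-periodic function $F$, let $\langle F\rangle$ be its mean and $\hat F(l)=\langle Fe^{-il\theta}\rangle$. Its *tail beyond $D$* is $\sum_{|l|>D}|\hat F(l)|$. For a real measure $\nu$, let $\hat\nu(l)=\int e^{-il\theta}d\nu$, and let $\|\nu\|$ be its total variation. The kernel has the expansion
$$e^{-|re^{i\theta}-r'e^{i\theta'}|^2}=e^{-r^2-r'^2}\sum_{l\in\mathbb Z}I_{|l|}(2rr')e^{il(\theta-\theta')},\qquad I_l(2t)=\sum_{j\ge0}\frac{t^{l+2j}}{j!\,(l+j)!}.\tag{4}$$

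Call an integer sequence $D=D_m$ *admissible* if $cm/\ln m\le D\le m/4$ for a fixed $c>0$ and all large $m$. The symbol $\eta_D$ denotes a positive deterministic sequence of the form $m^{-D+o(D)}$, which may change between occurrences. We have $t^l/l!\le I_l(2t)\le e^{t^2}t^l/l!$ and $D!=m^{D-o(D)}$. Hence, for fixed $t>0$,
$$\sum_{l>D}I_l(2t)\le\eta_D,\qquad \min_{0\le l\le D}I_l(2t)\ge m^{-D-o(D)}.\tag{5}$$

For angles $0\le\theta_1<\dots<\theta_{2D+2}<2\pi$, the weights $w_i=\prod_{j\ne i}\big(2\sin\frac{\theta_i-\theta_j}2\big)^{-1}$ alternate in sign and satisfy
$$\sum_iw_ip(\theta_i)=0\tag{6}$$
for every trigonometric polynomial $p$ of degree at most $D$. Indeed, $e^{iD\theta}p(\theta)$ is a polynomial of degree at most $2D$ in $e^{i\theta}$, so its divided difference of order $2D+1$ vanishes.

The next lemma says that interpolation at random points loses much less than the factorial in (5) gains.

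**Lemma 2** *Let $D$ be admissible, and take at most $m$ independent uniform angles, called nodes. There is a deterministic $\Lambda=m^{o(D)}$ such that the following hold with high probability, for all $\delta>0$ and all real $F$ whose tail beyond $D$ is at most $\delta$.*

*(a) If $F$ vanishes at $2D+1$ nodes, then $\|F\|_\infty\le\Lambda\delta$.*

*(b) If $s_iF(\theta_i)\ge-\delta$ at $2D+2$ nodes, with signs $s_i$ alternating around the circle, then $\|F\|_\infty\le\Lambda\delta$.*

*(c) Every real measure $\nu$ on at most $2D$ nodes satisfies $\|\nu\|\le\Lambda\max_{1\le l\le D}|\hat\nu(l)|$.*

Random sampling inequalities for degrees of order $n/\ln n$ are known (Bass and Gröchenig, 2005), as is the passage from sampling inequalities to positive quadrature (Mhaskar et al., 2001). We need a one-sided inequality with the exact leading constant.

**Lemma 3** *For $0<\varepsilon<1$ there are $c,C>0$ with the following property. For $n$ independent uniform angles, with probability tending to one as $n\to\infty$, every real trigonometric polynomial $p$ of degree at most $(1-\varepsilon)n/\ln n$ satisfies*
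$$c\langle|p|\rangle\le\langle p\rangle+\frac Cn\sum_{i=1}^np(\theta_i)_-.\tag{7}$$

In particular, such a polynomial has non-negative mean whenever it is non-negative at the nodes. By Farkas' lemma, some probability measure on the nodes integrates all these polynomials exactly. We call it a *positive quadrature*.

## 3. Two Concentric Circles

Fix $0<r_1<r_2$, and let the two labels be equally likely. Given $y=1$, the input is uniform on circle 1, $|x|=r_1$. Given $y=-1$, it is uniform on circle 2, $|x|=r_2$.

For coefficients $\alpha$, let $\nu_k=\sum\alpha_i\delta_{\theta_i}$, where the sum runs over the points of circle $k$, and let $a_k=\|\nu_k\|$. Define the $2\times2$ matrices
$$\kappa_{jk}(l)=e^{-r_j^2-r_k^2}I_{|l|}(2r_jr_k).$$
The $l$-th Fourier coefficient of $f_\alpha$ on circle $j$ is
$$\kappa_{j1}(l)\hat\nu_1(l)-\kappa_{j2}(l)\hat\nu_2(l).\tag{8}$$

For $l\ge0$, the first two terms of the series for $I_l$ show that
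$$\kappa(l)-\frac1{(l+1)!}E_l(vv^T+v'v'^T)E_l$$
is positive semi-definite. Here $E_l={\rm diag}(e^{-r_k^2}r_k^l)$, $v=(1,1)^T$ and $v'=(r_1^2,r_2^2)^T$. Since $v$ and $v'$ are independent, $\kappa(l)$ is positive definite. For admissible $D$, we obtain
$$\|\kappa(l)^{-1}\|\le m^{D+o(D)},\qquad |l|\le D.\tag{9}$$

Put $\Delta_k=\kappa_{kk}(0)-\kappa_{12}(0)$ and $\Delta=\Delta_1+\Delta_2>0$. The number $\kappa_{kk}(0)=\langle e^{-2r_k^2(1-\cos\theta)}\rangle$ decreases with $r_k$, so $\Delta_1>\max\{\Delta_2,0\}$. We begin with the lower bound.

**Proposition 4** *For $0<\varepsilon<1$ there is $\mu_0>0$ such that, with high probability and for all $\mu\le\mu_0$, problems (1) and (2) have the same minimizers as their hinge versions, and the following hold.*

*(i) The optimal value of (1) is $\mu(2/\Delta_1+o(1))$. Every minimizer has at least $(1-\varepsilon)m/\ln m$ support vectors on circle 1.*

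*(ii) Every minimizer of (2) has $a_1=a_2=2/\Delta+o(1)$, and has at least $(1-\varepsilon)m/\ln m$ support vectors on each circle.*

**Proof** Set
$$D=\Big\lfloor\frac{(1-\varepsilon/2)m}{2\ln m}\Big\rfloor,\qquad D'=\Big\lceil\frac{(1-\varepsilon)m}{2\ln m}\Big\rceil.$$
Each circle carries $(1/2+o(1))m$ points, so Lemma 3 applies to both at degree $D$. Let $V=2/\Delta_1$ for (1) and $V=2/\Delta$ for (2).

We first construct a competitor. For (1), put $V$ times a positive quadrature on circle 1. For (2), do this on both circles. By (5) and (8), the resulting function is within $\eta_D$ of a constant on each circle, and the first constant exceeds the second by $2$. Its penalty is at most $V+\eta_D$, where for (2) we use $\|f_\alpha\|_{\mathcal K}^2=\sum_i\alpha_iy_if_\alpha(x_i)$. Choosing the offset and multiplying by $1+\eta_D$ gives zero loss. Thus Proposition 1 applies, and every minimizer satisfies
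$$\text{penalty}+R/\mu\le V+\eta_D.\tag{10}$$
In both problems $\Omega(\alpha)$ is bounded, by (3) and (10).

For a minimizer, define
$$F_1(\theta)=f_\alpha(r_1e^{i\theta})+b-1,\qquad F_2(\theta)=-f_\alpha(r_2e^{i\theta})-b-1.$$
Let $S=\langle F_1\rangle+\langle F_2\rangle=\Delta_1a_1+\Delta_2a_2-2$. Both functions have tails beyond $D$ at most $\eta_D$. Applying (7) to their truncations gives, with a new constant $C$,
$$c\langle|F_1|+|F_2|\rangle\le S+CR+\eta_D.\tag{11}$$

For (1), the definition of $S$ gives
$$\Omega(\alpha)=V+S/\Delta_1+(1-\Delta_2/\Delta_1)a_2.$$
For (2), the difference of the two circle means is a functional of norm $\sqrt\Delta$ on $\mathcal H_{\mathcal K}$. Therefore
$$\tfrac12\|f_\alpha\|_{\mathcal K}^2\ge\frac{(S+2)^2}{2\Delta}\ge V+\frac{2S}\Delta.$$
Insert these relations into (10), and use (11) with $C\mu_0\le\min\{\Delta_1,\Delta/2\}$. We obtain $\langle|F_1|+|F_2|\rangle\le\eta_D$, and hence $|S|\le\eta_D$.

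For (1) we also obtain $a_2\le\eta_D$. Thus $a_1=V+o(1)$, which with (10) gives the optimal value. For (2), the KKT conditions give $a_1=a_2$, so both equal $V+o(1)$.

Finally, (8) and (9) give
$$|\hat\nu_k(l)|\le m^{-(D-D')+o(D)},\qquad1\le l\le D'.$$
The difference $D-D'$ is of order $D$. By Lemma 2(c), if $\nu_k$ has at most $2D'$ atoms, then $a_k=o(1)$. This proves both lower bounds. ■

For the upper bound we count the points at which a dual function takes a given value. Polyanskiy and Wu (2020) also bound a support by counting zeros of a dual function. Here the count is governed by the gaps in the sample, which we detect with a variant of the extremal function of Logan (1983).

**Proposition 5** *Fix $\varepsilon,M>0$. With high probability, the following holds for all $\alpha\succeq0$ with $\Omega(\alpha)\le M$ and $a_2\ge1/M$. On either circle, $f_\alpha$ takes any one value at no more than $(1+\varepsilon)m/\ln m$ training points.*

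**Proof** Set
$$D=\Big\lfloor\frac{(1+\varepsilon)m}{2\ln m}\Big\rfloor,\qquad D'=\Big\lfloor\frac{(1+\varepsilon/2)m}{2\ln m}\Big\rfloor.$$
Suppose that the assertion fails on circle $j$. By Lemma 2(a), $f_\alpha$ is within $\eta_D$ of a constant there. Define
$$u(\theta)=a_2+\sum_{l\ne0}\frac{\kappa_{j1}(l)}{\kappa_{j2}(l)}\hat\nu_1(l)e^{il\theta}.$$
By (5) and (8), for large $m$,
$$|\hat\nu_2(l)-\hat u(l)|\le m^{-3},\qquad|l|\le D'.\tag{12}$$

Comparing the series in (4) term by term gives $\kappa_{j1}(l)/\kappa_{j2}(l)\le e^{r_2^2-r_1^2}(r_1/r_2)^{|l|}$. So $u$ and $u'$ are bounded by constants depending only on $M,r_1,r_2$. Also $\langle u\rangle\ge1/M$. Hence there is a fixed finite partition of the circle into arcs such that $u\ge1/(2M)$ on at least one of them.

Choose $\xi$ with $\pi<\xi<\pi(1+\varepsilon/2)$. A given arc of angle $2\xi/D'$ contains no training point of circle 2 with probability
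$$\Big(1-\frac{\xi}{2\pi D'}\Big)^m=m^{-\xi/(\pi(1+\varepsilon/2))+o(1)}.$$
Each arc of the partition contains order $m/\ln m$ disjoint short arcs of this angle. The expected number of empty ones tends to infinity, and their indicators are pairwise negatively correlated. By Chebyshev's inequality, with high probability each arc of the partition contains an empty short arc. We may therefore choose an empty short arc whose centre $\theta_0$ satisfies $u(\theta_0)\ge1/(2M)$.

Consider
$$\Phi(t)=\frac{(\xi^2-t^2)\cos^2(t/2)}{(\pi^2-t^2)^2}.$$
This function is entire of exponential type one. It is $O(t^{-2})$ on the real line and is non-positive for $|t|\ge\xi$. Poisson summation gives
$$\int\Phi=2\pi\sum_k\Phi(\pi+2\pi k)=4\pi\Phi(\pi)>0.$$
The periodization $p(\theta)=\sum_k\Phi(D'(\theta-\theta_0+2\pi k))$ is a trigonometric polynomial of degree at most $D'$, with coefficients $O(1/D')$. It is non-positive on the support of $\nu_2$. By (12) and the uniform bounds on $u$ and $u'$,
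$$0\ge\int p\,d\nu_2=\langle pu\rangle+O(m^{-3})=\frac1{2\pi D'}\Big(u(\theta_0)\int\Phi+o(1)\Big)>0,$$
a contradiction. ■

The two propositions determine the numbers of support vectors.

**Theorem 6** *For the concentric circles and $0<\varepsilon<1$, there is $\mu_0>0$ such that the following hold with high probability.*

*(i) For all $\mu\le\mu_0$, every global minimizer of ramp-LPSVM has between $(1-\varepsilon)m/\ln m$ and $(1+\varepsilon)m/\ln m$ support vectors.*

*(ii) For all $\mu\le\mu_0/\ln m$, every global minimizer of ramp-SVM has between $(2-\varepsilon)m/\ln m$ and $(2+\varepsilon)m/\ln m$ support vectors.*

*The same statements hold for LPSVM and C-SVM, respectively.*

**Proof** Apply Propositions 4 and 5 with $\varepsilon/3$. The lower bounds follow at once, and for the upper bounds we may work with the hinge loss.

After division by $\mu$, the dual of LPSVM is
$$\max_\lambda\ \sum_i\lambda_i\quad\text{s.t.}\quad0\le\lambda_i\le\frac1{\mu m},\quad\sum_i\lambda_iy_i=0,\quad y_jf_\lambda(x_j)\le1\ \text{ for all }j.$$
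By Proposition 4(i), a dual solution has mass $1/\Delta_1+o(1)$ on each circle. By complementary slackness, every support vector of every primal solution satisfies $y_jf_\lambda(x_j)=1$. Proposition 5 bounds the number of such points on circle 1 by $(1+\varepsilon/3)m/\ln m$.

On circle 2, the mean of $-f_\lambda-1$ is $\Delta_2/\Delta_1-1+o(1)$, which is bounded away from zero. By Lemma 2(a), this function vanishes at no more than $\varepsilon m/(3\ln m)$ training points. This proves (i).

For C-SVM, a support vector has margin exactly one or coefficient $1/(\mu m)$. Propositions 4(ii) and 5 bound the number of the first kind by $2(1+\varepsilon/3)m/\ln m$. The number of the second kind is at most $\mu m\,\Omega(\alpha)$, which is below $\varepsilon m/(3\ln m)$ for small $\mu_0$. ■

## 4. Linearly Many Support Vectors

On concentric circles, the $\ell_1$-penalty still saves a factor of two. We now reverse the comparison. We use two circles of opposite labels whose contributions can cancel on two other circles. The cancellation is then limited by the number of label changes, which is linear in $m$.

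Consider four vectors in $\mathbb R^2$, called types:
$$A=(1,1),\qquad B=(0,4),\qquad P=(5,0),\qquad Q=(0,3).$$
Draw a type $T$ from $A,B,P,Q$ with probabilities $\frac1{20},\frac1{20},\frac9{20},\frac9{20}$. Independently draw a uniform label $y$ and a uniform angle $\theta$. The input is
$$x=(ysT,\zeta)\in\mathbb R^2\times\mathbb C,\qquad\zeta=\begin{cases}0,&T\in\{A,B\},\\ re^{i\theta},&T\in\{P,Q\}.\end{cases}\tag{13}$$
The label is the sign of the sum of the first two coordinates, so the classes are linearly separable.

**Theorem 7** *There are $s,r,\mu_0>0$ such that, for the distribution (13), the following holds with high probability for all $\mu\le\mu_0$. Ramp-SVM and C-SVM have exactly two support vectors, while every global minimizer of ramp-LPSVM or LPSVM has at least $m/5$.*

**Proof** For types $T,T'$, let
$$g_{TT'}=e^{-s^2(|T|^2+|T'|^2)}\sinh(2s^2\,T\cdot T'),\tag{14}$$
and define $h_{TT'}$ in the same way with $\cosh$. For two points of the form (13),
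$$yy'\mathcal K(x,x')=(g_{TT'}+yy'h_{TT'})\,e^{-|\zeta-\zeta'|^2}.\tag{15}$$
We have $g_{PQ}=g_{PB}=0$, and $g_{TT'}/(2s^2)\to T\cdot T'$ as $s\to0$.

*Choice of parameters.* Put $q=e^{-r^2}$ and
$$a_B^0=\frac1{qg_{BQ}},\quad a_P^0=\frac{1-a_B^0g_{AB}}{qg_{AP}},\quad\lambda_A=\frac1{qg_{AP}},\quad\lambda_Q=\frac{1-\lambda_Ag_{AB}}{qg_{BQ}}.$$
Then $a_B^0+a_P^0=\lambda_A+\lambda_Q$, and we call this number $V$. As $s,r\to0$, the four quantities multiplied by $2s^2$ tend to $\frac1{12},\frac2{15},\frac15,\frac1{60}$.

Fix $s,r$ so small that all four are positive and
$$qg_{AT}>g_{AA}\ \ (T\ne A),\qquad a_B^0g_{BB}>1,\qquad q^4a_P^0g_{PP}>1,\tag{16}$$
$$\lambda_Ag_{AA}+q\lambda_Qg_{AQ}\le\tfrac45,\qquad q\lambda_Ag_{AQ}+\lambda_Qg_{QQ}\le\tfrac45.\tag{17}$$
This is possible because $A\cdot T\ge3>A\cdot A$ for $T\ne A$, while the other four left-hand sides tend to $\frac43,\frac{10}3,\frac9{20},\frac34$.

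With high probability, each of the four atoms occurs at least $m/50$ times, and there are at least $0.4m$ points of type $Q$. Order the points of type $P$ cyclically by angle. Their labels are independent and uniform, so with high probability there are at least $0.224m$ label changes. The same holds for type $Q$. Set $D=\lfloor0.11m\rfloor$ and $D'=\lceil0.1m\rceil$.

*Ramp-SVM.* Spread the mass $1/(2g_{AA})$ evenly over the copies of each of the two atoms $(\pm sA,0)$, and take $b=0$. By (15) and (16), the margin equals one at type $A$ and exceeds one elsewhere. For small $\mu_0$, each coefficient is at most $1/(\mu m)$. The KKT conditions hold, and Proposition 1 gives the first assertion.

*A competitor for ramp-LPSVM.* Split the mass $a_B^0$ equally between the two atoms of type $B$. Choose $2D+2$ points of type $P$ with alternating labels, and distribute the mass $a_P^0$ over them in proportion to the $|w_i|$ of (6). Take $b=0$.

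The signed measure $\sum\alpha_iy_i\delta_{\theta_i}$ on the chosen points annihilates all trigonometric polynomials of degree at most $D$. By (5) and (15), the margins are as follows:

- at type $A$, exactly $a_B^0g_{AB}+qa_P^0g_{AP}=1$;
- at type $B$, exactly $a_B^0g_{BB}$;
- at type $P$, at least $q^4a_P^0g_{PP}-\eta_D$;
- at type $Q$, at least $qa_B^0g_{BQ}-\eta_D=1-\eta_D$.

By (16), multiplication by $1+\eta_D$ gives zero loss. Thus Proposition 1 applies, and every minimizer satisfies
$$\Omega(\alpha)+R/\mu\le V+\delta\tag{18}$$
for a fixed sequence $\delta=m^{-D+o(D)}$.

*Structure of a minimizer.* Let $a_T$ be its total mass on type $T$, and define $u,v$ by
$$\begin{aligned}1-u&=a_Ag_{AA}+a_Bg_{AB}+qa_Pg_{AP}+qa_Qg_{AQ},\\1-v&=qa_Ag_{AQ}+qa_Bg_{BQ}+a_Qg_{QQ}.\end{aligned}\tag{19}$$
Multiply these equations by $\lambda_A$ and $\lambda_Q$ and add them. By (17),
$$\Omega(\alpha)\ge V-\lambda_Au-\lambda_Qv+\tfrac15(a_A+a_Q).$$

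The average margin of the two atoms of type $A$ is $1-u$, so they contribute at least $u_+/25$ to $R$. By (15), a point of type $Q$ with label $y$ and angle $\theta$ has margin at most $1-v+yF(\theta)$, where
$$F(\theta)=b+\sum_j\alpha_jy_jh_{QT_j}e^{-|re^{i\theta}-\zeta_j|^2}.$$
The same function $F$ serves both labels. For $\mu_0\le1/(50\lambda_A)$, inequality (18) now gives
$$\frac{a_A+a_Q}5+\lambda_A|u|+\frac1{\mu m}\sum_{i:T_i=Q}\big(v-y_iF(\theta_i)\big)_+\le\lambda_Q(v+\delta'),\tag{20}$$
where $\delta'=\delta/\lambda_Q$. In particular, $v+\delta'\ge0$.

Each point with $y_iF(\theta_i)<-\delta'$ contributes more than $v+\delta'$ to the sum in (20). So there are at most $\mu\lambda_Qm$ such points. Deleting one point removes at most two label changes. For small $\mu_0$, the remaining points of type $Q$ therefore include $2D+2$ with alternating labels. The tail of $F$ beyond $D$ is at most $\eta_D$, so Lemma 2(b) gives
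$$\|F\|_\infty\le\eta_D.\tag{21}$$

If also $0.4/\mu_0\ge2\lambda_Q$, then (20) and (21) imply $2(v-\eta_D)\le v+\delta'$. Hence $|v|\le\eta_D$, and (20) gives $a_A+a_Q+|u|\le\eta_D$. Solving (19) yields $a_P=a_P^0+o(1)$.

*Counting.* Let $\nu=\sum_{i:T_i=P}\alpha_iy_i\delta_{\theta_i}$. The angles are almost surely distinct, so $\|\nu\|=a_P$. Types $A$ and $B$ contribute only constants to $F$, and type $Q$ contributes at most $\eta_D$. By (4) and (21),
$$q^2h_{PQ}I_l(2r^2)\,|\hat\nu(l)|\le\eta_D,\qquad l\ge1.$$
By (5), it follows that $|\hat\nu(l)|\le m^{-(D-D')+o(m)}$ for $1\le l\le D'$. If $\nu$ had at most $2D'$ atoms, Lemma 2(c) would give $a_P=o(1)$. It therefore has more than $2D'\ge m/5$ atoms. ■

The proofs so far use extremely small differences between objective values. When the dimension may grow, the same gap holds under any prescribed multiplicative error.

**Theorem 8** *For every $\Gamma\ge1$ and every integer $N\ge5$, there is a training set of size $m=4N+2$ in $\mathbb R^{N+1}$ with the following property for all sufficiently small $\mu$. Ramp-SVM has two support vectors, while every feasible point of (1) with objective at most $\Gamma$ times the optimum has at least $m/5$.*

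**Proof** Let $e_0,\dots,e_N$ be an orthonormal basis, $\tau=1/(9600\Gamma)$ and $\gamma=\tau/N$. The types are now
$$A=\gamma e_0,\qquad P_j=e_0+e_j,\qquad Q_j=\tfrac98\gamma e_0-\tau e_j,\qquad1\le j\le N.$$
The training set consists of the pairs $(ysT,y)$ for every type $T$ and both labels $y$. With $g$ as in (14), choose $s$ so small that $g_{AT}>g_{AA}$ for $T\ne A$, and that
$$\Big|\frac{g_{TT'}}{2s^2}-T\cdot T'\Big|\le\frac\gamma{64\Gamma}\quad\text{for all }T,T'.$$

As in Theorem 7, the KKT conditions show that C-SVM uses only $\pm sA$ when $\mu$ is small. The same holds for ramp-SVM, because the two objectives agree wherever the ramp objective is below $1/m$.

For coefficients $\alpha$, put $\Omega'=2s^2\Omega(\alpha)$ and $w=2s^2\sum_i\alpha_iT_i$. If $\Omega'\le16\Gamma/\gamma$, the average of the margins at $\pm sT$ is within $1/4$ of $w\cdot T$.

Spreading $\Omega'=16/\gamma$ evenly over the points $\pm sP_j$ gives $w\cdot T\ge2$ for every type. With $b=0$, this symmetric choice has zero loss. Any point within a factor $\Gamma$ of the optimum therefore has $\Omega'\le16\Gamma/\gamma$. For small $\mu$, all its margins are at least $3/4$, so $w\cdot T\ge1/2$ for every type.

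Taking $T=A$ gives $w_0:=w\cdot e_0\ge1/(2\gamma)$, and hence $\Omega'\le32\Gamma w_0$. Let $p_j$ and $q_j$ be the parts of $\Omega'$ on types $P_j$ and $Q_j$. Taking $T=Q_j$ gives
$$p_j\le\frac{9w_0}{8N}+\tau q_j.$$
If $k$ of the $p_j$ are positive, then
$$w_0\le\sum_jp_j+2\gamma\Omega'\le\frac{9k}{8N}w_0+3\tau\Omega'\le\Big(\frac{9k}{8N}+\frac1{100}\Big)w_0.$$
Thus $k\ge0.88N\ge m/5$. ■

## 5. Conclusion

The ramp loss and the $\ell_1$-penalty together do not guarantee a sparse classifier. With a Gaussian kernel, a fixed separable distribution and small $\mu$, the global minimizers of ramp-LPSVM can use a constant fraction of the sample while ramp-SVM uses two points. This order is the largest possible, although we have not optimized the constant $1/5$.

Theorems 6 and 7 concern exact minimizers and data on curves and atoms. They make no claim about distributions with a density or about solvers stopped at a fixed tolerance, and they do not contradict the experiments of Huang et al. (2014). Theorem 8 covers approximate solutions, but it needs growing dimension and a parameter $\mu$ that depends on the training set.

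## Appendix A.

This appendix proves the two lemmas of Section 2.

**Proof of Lemma 2.** Write $z_j=e^{i\theta_j}$. For $|z|=1$ and $0\le t\le1$, we have $|1-tz|\ge|1-z|/2$. So there is an absolute constant $C_0\ge1$ such that, for uniform $z$,
$$\mathbb E|az+b|^{-1/2}\le C_0\max\{|a|,|b|\}^{-1/2}.$$
Let $H$ be a polynomial in $k$ independent such variables that is affine in each and has a coefficient of modulus one. Induction on $k$ gives $\mathbb E|H|^{-1/2}\le C_0^k$.

For each set $I$ of at most $2D+2$ nodes, apply this bound to two kinds of quantities:

- the coefficient of $z^{\lfloor|I|/2\rfloor}$ in $\prod_{j\in I}(z-z_j)$;
- the products $\prod_{j\in I\setminus\{i\}}(z_i-z_j)$ for $i\in I$, after conditioning on $z_i$.

Since $D$ is admissible, there are $\exp(O(D\ln\ln m))$ such quantities. Put $\Lambda_0=\exp(D\sqrt{\ln m})$. By Markov's inequality and a union bound, with high probability all of them have modulus at least $1/\Lambda_0$. We show that $\Lambda=\Lambda_0^3$ works for large $m$.

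Let $p$ be the truncation of $F$ to degree $D$. Lagrange interpolation at any $2D+1$ nodes gives
$$\|p\|_\infty\le(2D+1)4^D\Lambda_0\max_i|p(\theta_i)|.\tag{22}$$
In (a) we have $|p(\theta_i)|\le\delta$ at these nodes, and the claim follows.

In (b) we have $s_ip(\theta_i)\ge-2\delta$, and (6) gives $\sum_i|w_i|s_ip(\theta_i)=0$. Since $2^{-2D-1}\le|w_i|\le\Lambda_0$, we obtain $|p(\theta_i)|\le e^{O(D)}\Lambda_0\delta$. Now apply (22).

For (c), let $I$ be the support of $\nu$, and let $\omega=\max_{1\le|l|\le D}|\hat\nu(l)|$. The function $z^{-\lfloor|I|/2\rfloor}\prod_{j\in I}(z-z_j)$ has frequencies in $[-D,D]$ and has integral zero against $\nu$. The moduli of its coefficients sum to at most $4^D$, and its constant coefficient has modulus at least $1/\Lambda_0$. Therefore $|\hat\nu(0)|\le4^D\Lambda_0\omega$.

Integrating $z^{-D}\prod_{j\in I\setminus\{i\}}(z-z_j)$ against $\nu$ now gives $|\nu(\{\theta_i\})|\le16^D\Lambda_0^2\omega$. Summing over $i\in I$ proves (c). ■

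For Lemma 3 we use the Logvinenko-Sereda theorem in the following form (Kovrijkine, 2001), with frequencies measured in cycles per unit length. For every $\gamma>0$ there is $c_\gamma>0$ such that
$$\int_E|g|\ge c_\gamma\int_{\mathbb R}|g|$$
whenever $g\in L^1(\mathbb R)$ has spectrum in $[-1,1]$ and the measurable set $E$ meets every interval of length two in measure at least $\gamma$.

The inequality also holds over one period for a trigonometric polynomial $p$ with spectrum in $(-1,1)$ and a set $E$ of the same period. To see this, apply it to $p(t)(\sin\delta t/\delta t)^2$, multiply by $\delta$, and let $\delta\to0$.

The proof below uses shifts of an equally spaced grid that avoid the gaps in the sample. It localizes an idea from the study of sign sets of polynomials with mean zero (see Babenko, 1984).

**Proof of Lemma 3.** We will choose a large even integer $W$, a large integer $J$ and then a small $\tau>0$, all depending only on $\varepsilon$. Rescale the circle to have length
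$$N=W\Big\lceil\frac{(1-\varepsilon/2)n}{W\ln n}\Big\rceil.$$
The frequencies of $p$ then have modulus at most $1-\varepsilon/2$. For large $n$, the expected number of nodes per unit length is at least $(1+\varepsilon/2)\ln n$. Integrals of periodic functions below are over one period.

*Bad cells.* Divide the circle into cells of length $1/J$. Call a cell *bad* if it contains fewer than $\tau\ln n$ nodes, and *good* otherwise. Let $k=\lceil(1-\varepsilon/4)J\rceil$. The number $Z$ of nodes in $k$ given cells is binomial with mean at least $(1+\varepsilon/8)\ln n$. For $t>0$,
$$\Pr(Z\le k\tau\ln n)\le\exp\big(tk\tau\ln n-(1-e^{-t})\mathbb EZ\big).$$
Taking $t$ large and then $\tau$ small makes this at most $n^{-1-\varepsilon/16}$.

Consider the $N/W$ windows $[(j-1)W,(j+1)W]$. Each has at most $2^{2WJ}$ sets of cells. By a union bound, with probability tending to one every window contains fewer than $k$ bad cells. We work on this event.

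*A weight that avoids the bad cells.* The cells fall into $J$ classes modulo one. More than $\varepsilon J/4$ classes have no bad cell in window $j$. Let $u_j$ be the $1$-periodic indicator of these classes, normalized to have mean one. On its support, $1\le u_j\le4/\varepsilon$.

The tent functions $\chi_j(t)=(1-|t/W-j|)_+$, taken periodically, sum to one. Put $u=\sum_j\chi_ju_j$. Then $0\le u\le4/\varepsilon$, and $u$ vanishes on bad cells.

On each unit interval with integer endpoints, some $\chi_j$ is at least $1/2$ throughout. So $u\ge1/2$ on a subset of that interval of measure at least $\varepsilon/4$. The Logvinenko-Sereda theorem gives
$$\int u|p|\ge3c\int|p|,\tag{23}$$
where $c>0$ depends on $\varepsilon$ but not on $W$, $J$ or $\tau$.

*The weight almost integrates $p$ exactly.* Fix a real even Schwartz function $\psi$ whose Fourier transform equals one on $[-1+\varepsilon/2,1-\varepsilon/2]$ and vanishes outside $(-1,1)$. Then $\psi*p=p$ and $\psi*(u_j-1)=0$. Consequently,
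$$\psi*(u-1)(t)=\int_{\mathbb R}\psi(s)\sum_j\big(\chi_j(t-s)-\chi_j(t)\big)\big(u_j(t-s)-1\big)\,ds.$$
Since $\sum_j|\chi_j'|\le2/W$, the modulus of this expression is at most $\frac8{\varepsilon W}\int_{\mathbb R}|s\psi(s)|\,ds$. For large $W$, we obtain
$$\Big|\int(u-1)p\Big|=\Big|\int\big(\psi*(u-1)\big)p\Big|\le c\int|p|.\tag{24}$$

*The negative part.* On a good cell $I$, the function $p_-$ is at most its average over the nodes in $I$ plus $\int_I|p'|$. Summing over good cells and using Bernstein's inequality $\int|p'|\le2\pi\int|p|$ gives
$$2\int up_-\le\frac8{\varepsilon J\tau\ln n}\sum_ip(\theta_i)_-+\frac{16\pi}{\varepsilon J}\int|p|.\tag{25}$$
Choose $J\ge16\pi/(\varepsilon c)$. Since $u|p|=up+2up_-$, inequalities (23)–(25) yield
$$c\int|p|\le\int p+\frac8{\varepsilon J\tau\ln n}\sum_ip(\theta_i)_-.$$
Dividing by $N$ and using $N\ln n\ge n/2$ proves (7). ■
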